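\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{From Stability to Exponential Stability and Average Cost Optimality in Controlled Queueing Networks with Unbounded Transfer Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} We consider Markovian queueing networks with finitely many classes and actions. Arrivals and services have bounded rates and batch sizes, and the controller may leave customers unattended. Waiting customers change class or abandon independently, so the total transition rate may be unbounded. Routing, assembly and fork-join operations are allowed. We prove that if such a network is ergodic under some stationary policy, then it is exponentially stabilized by a policy that sees only the queue lengths truncated at a fixed level. Hence stability alone yields the average-cost optimality equation and an optimal stationary policy, for every nonnegative cost that tends to infinity subexponentially with the number of customers. If the cost is comparable to a power $p\geq1$ of that number and satisfies a matching Lipschitz bound, as positive linear holding costs do, then every optimal stationary policy has exponential tails in steady state. We also find the exact stability region of a two-class queue with upgrades.
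\\
\textit{Keywords}: Continuous-time Markov decision processes; Queueing networks; Customer transfers; Stabilizability; Average cost; Exponential moments

\section{Introduction}

Two questions are asked about almost every controlled queueing system: whether it can be stabilized, and whether it has an average-cost optimal stationary policy. Cao and Xie~\cite{cx15} connected them for continuous-time Markov decision processes (CTMDP) with unbounded rates. Building on \cite{sen99,gh09}, they obtained an optimal stationary policy when the discounted value function is increasing and some policy reaches the empty state with finite expected time \emph{and finite expected cost}. The condition on time is stability. The condition on cost needs a second Lyapunov function, and they observed that this can often be found by modifying the first. Other existence theorems, such as those in \cite{cs92,fkz12,ab19}, also assume a finite cost in some form. This leaves the question of whether stability is enough by itself.

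For classical networks with bounded rates, the question can be approached through linear programming. The traffic equations describe the stability region, and a policy with good moments is built from their solution or from the fluid model; see \cite{dl05,meyn08}. The closest result to ours is that of Br\'azdil and Kiefer~\cite{bk12}. Using such a linear program, they showed that a controlled branching network with an ergodic policy has a static randomized policy with an exponential moment. Their model has bounded rates, and each service consumes a single job.

The traffic equations no longer decide stability when waiting customers change class or abandon. Even for the two-class example of \cite{cx15}, the stability boundary can involve an infinite series in the transfer rate (Section~\ref{sec_ex}). Stability conditions have therefore been developed for particular families. These include priority queues with upgrades~\cite{hxz12}, matching systems with reneging~\cite{nb26}, and queues served by a finite controlled process~\cite{bvw25}.

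A further question concerns the tails under an optimal policy. Stability of the fluid model gives polynomial moments~\cite{dm95}. However, Gamarnik and Meyn~\cite{gm10} constructed a stationary policy with stable fluid limits and no exponential moment, so fluid stability cannot settle this question.

We answer both questions for a general class of networks, without computing the stability region. First, either the network has a nontrivial ``workload'' that no action can decrease on average, or it has a Lyapunov function equal to the number of customers plus a bounded term. The idea is to control a bounded subpopulation and leave all other customers waiting. Second, it follows that the first passage cost condition of \cite{cx15} can be deleted for these networks when the cost grows subexponentially. Third, for regular costs of power growth, the optimal policies themselves have exponential tails. The third result needs no monotonicity of the value function, which can fail when services combine several customers.

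Section~\ref{sec_model} describes the networks and states the three theorems. They are proved in Sections~\ref{sec_alt}--\ref{sec_tail}. Section~\ref{sec_ex} solves the stability problem for the example of \cite{cx15}, and shows that the results fail if waiting customers can reproduce.

\section{Model and Main Results}\label{sec_model}

There are $d$ customer classes. We write $|x|=\sum_i|x_i|$, order vectors componentwise, and let $x\wedge N$ have entries $\min(x_i,N)$. The unit vectors are $e_1,\dots,e_d$, and $e_0=0$. A \emph{network} is a CTMDP specified by the following data.
\begin{enumerate}
\item A finite action set $A$ and vectors $r_a\in\Z_+^d$. Action $a$ \emph{engages} $r_{a,i}$ customers of class $i$. The admissible actions at $x$ form the set $A(x)=\{a:r_a\leq x\}$.
\item Rates $\nu_a(z)\geq0$, $z\in\Z^d$. Only finitely many are nonzero, and $\nu_a(z)=0$ unless $r_a+z\geq0$. Under action $a$, an \emph{event} $x\to x+z$ occurs at rate $\nu_a(z)$. Arrivals and service completions are events.
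\item Rates $\gamma_{ij}\geq0$ for $1\leq i\leq d$, $0\leq j\leq d$, $j\neq i$. Each class $i$ customer who is not engaged makes a \emph{transfer} to class $j$ at rate $\gamma_{ij}$. A transfer to $0$ is a departure.
\item A nonempty state space $S\subset\Z_+^d$, closed under these transitions, on which $A(x)\neq\emptyset$.
\item A cost rate $c(x,a)\geq0$.
\end{enumerate}
The generator under action $a$ is
\begin{equation}\label{eq_gen}
Q_a\phi(x)=\sum_z\nu_a(z)[\phi(x+z)-\phi(x)]+\sum_{i,j}(x_i-r_{a,i})\gamma_{ij}[\phi(x-e_i+e_j)-\phi(x)],
\end{equation}
and $q(y|x,a)$ denotes its entries. Transfers of engaged customers, if wanted, can be included in $\nu_a$.

The model allows flexible servers, random or controlled routing, admission control, batches, assembly and fork-join operations. A finite environment, such as a breakdown state, can be represented by one token moving among additional classes. The essential restriction is that an action admissible at $x$ remains admissible, with the same event rates, at every larger state. Thus no non-idling constraint is imposed.

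A policy $\pi$ may be randomized, may depend on the history, and may use auxiliary randomness. Formally, it is a predictable choice of a distribution on $A(x(t-))$, and intensities and costs are averaged over this distribution. Put
\[
J_\alpha(x,\pi)=E_x^\pi\int_0^\infty e^{-\alpha t}c(x(t),a(t))\,dt,\qquad
J_c(x,\pi)=\limsup_{T\to\infty}\frac1TE_x^\pi\int_0^Tc(x(t),a(t))\,dt.
\]
Let $J_\alpha^*$ and $J_c^*$ be the infima over $\pi$. A policy is average-cost optimal if it attains $J_c^*(x)$ for every $x$. We write $\tau_K$ for the entrance time of a set or state $K$, and $c_{x,o}(\pi)=E_x^\pi\int_0^{\tau_o}c\,dt$.

\begin{definition}
For $o\in S$, the network is $o$-stabilizable if for each $x\in S$ some policy satisfies $E_x\tau_o<\infty$. It is stabilizable if it is $o$-stabilizable for every $o\in S$.
\end{definition}

A network that is ergodic (irreducible and positive recurrent) under some randomized stationary policy is stabilizable. Ergodicity is the notion of stability used in \cite{cx15}.

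\begin{theorem}\label{thm_alt}
For every network and every $o\in S$, exactly one of the following holds.

(I) There are an integer $N$, a deterministic stationary policy $f$, a function $V\geq0$ and constants $\eta,\theta>0$ such that $f(x)$ and $V(x)-|x|$ depend only on $x\wedge N$, and
\begin{equation}\label{eq_drift}
Q_fe^{\eta V}(x)\leq-\theta e^{\eta V(x)},\qquad x\in S\setminus\{o\}.
\end{equation}

(II) There is a function $\Phi$ on $S$, not identically zero, such that
\[
\Phi(o)=0,\qquad 0\leq\Phi(x)\leq1+|x|,\qquad Q_a\Phi(x)\geq0\quad\text{for all }x\in S,\ a\in A(x).
\]

The network is $o$-stabilizable if and only if (I) holds. In that case $f,V,\eta,\theta$ can be chosen so that (\ref{eq_drift}) remains true after every sufficiently small change of the nonzero rates.
\end{theorem}

Call the cost \emph{subexponential} if $\sup_{x,a}c(x,a)e^{-\epsilon|x|}<\infty$ for every $\epsilon>0$.

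\begin{theorem}\label{thm_ex}
Suppose that the network is $o$-stabilizable and the cost is subexponential. Then the policy $f$ in (I) has $c_{x,o}(f)<\infty$ for all $x$. Suppose in addition that either

(a) $J_\alpha^*(x)\geq J_\alpha^*(o)$ for all $x\in S$ and $\alpha>0$, or

(b) the network is stabilizable and $\min_{a\in A(x)}c(x,a)\to\infty$ as $|x|\to\infty$.

\noindent Then $J_c^*$ is a finite constant $g^*$. There is a function $h^*$, bounded below and with $h^*(x)\leq c_{x,o}(f)$, that satisfies the average-cost optimality equation (ACOE)
\begin{equation}\label{eq_acoe}
g^*=\min_{a\in A(x)}\{c(x,a)+Q_ah^*(x)\},\qquad x\in S.
\end{equation}
Every stationary policy that attains the minimum is average-cost optimal.
\end{theorem}

A policy is \emph{conserving} if it uses only actions that attain the minimum in (\ref{eq_acoe}).

\begin{theorem}\label{thm_tail}
Suppose that the network is stabilizable and that, for some $p\geq1$ and $c_1,c_2>0$,
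\begin{gather}
c_1|x|^p-c_2\leq c(x,a)\leq c_2(1+|x|)^p,\label{eq_growth}\\
|c(x,a)-c(x',a)|\leq c_2|x-x'|(1+|x|)^{p-1}\quad\text{if }|x|=|x'|,\ a\in A(x)\cap A(x').\label{eq_clip}
\end{gather}
Then there are constants $\theta,C>0$ and a finite set $K$ with the following properties.

(i) For every conserving policy, every $x\in S$ and every $t\geq0$,
\[
E_xe^{\theta|x(t)|}\leq C+e^{C(1+|x|)-\theta t},\qquad E_xe^{\theta\tau_K}\leq e^{C(1+|x|)}.
\]

(ii) Every invariant distribution $\mu$ of every average-cost optimal stationary policy, randomized or not, satisfies $\sum_x\mu(x)e^{\theta|x|}\leq C$.
\end{theorem}

{\bf Remark 1:} For these networks and subexponential costs, Theorem~\ref{thm_ex}(a) gives the existence result of \cite{cx15} without its hypothesis on first passage costs. Part (b) also dispenses with monotonicity.

{\bf Remark 2:} The given stable policy may have infinite cost, so it must in general be replaced. For example, randomized idling in a stable M/M/1 queue can produce the service rate $\lambda(1+2/n)$ at all large queue lengths $n$. The stationary probabilities then have order $n^{-2}$, and the mean is infinite.

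{\bf Remark 3:} The policy in (I) is a finite table, and stabilizability at $o$ is an open condition on the nonzero rates. The level $N$ depends on the rates, and we give no bound on it.

\section{Proof of Theorem~\ref{thm_alt}}\label{sec_alt}

Fix an integer $b\geq1$ that bounds all $|r_a|$ and all $|z|$ with $\nu_a(z)>0$. Fix $\Lambda>0$ with $\sum_z\nu_a(z)\leq\Lambda$ for all $a$. Let $R(t)$ count the events up to time $t$, excluding transfers. Its intensity is at most $\Lambda$, and between events the process stays in a finite set. Hence no policy is explosive. The letter $C$ denotes constants that may change from line to line but do not depend on the state or the policy.

We use the Orlicz norm $\|Y\|=\inf\{s>0:Ee^{|Y|/s}\leq2\}$. It satisfies $E|Y|^s\leq C_s\|Y\|^s$. By Jensen's inequality, $Ee^{\theta|Y|}\leq e^B$ implies $\|Y\|\leq2(1+B)/\theta$.

\begin{lemma}\label{lem_count}
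Under any policy, $|x(t)|\leq|x(0)|+bR(t)$. For every finite stopping time $\sigma$ and $\epsilon>0$,
\[
ER(\sigma)\leq\Lambda E\sigma,\qquad Ee^{\epsilon R(\sigma)}\leq\big(E\exp\{\Lambda(e^{2\epsilon}-1)\sigma\}\big)^{1/2},\qquad\|R(\sigma)\|\leq C(1+\|\sigma\|).
\]
\end{lemma}

\begin{proof}
Transfers never increase $|x|$, which gives the pathwise bound. Both $R(t)-\Lambda t$ and $\exp\{2\epsilon R(t)-\Lambda(e^{2\epsilon}-1)t\}$ are supermartingales. Optional stopping and the Cauchy--Schwarz inequality give the first two displayed bounds. For the third, take $\epsilon=1/(C(1+\|\sigma\|))$ with $C$ large.
\end{proof}

We also use Dickson's lemma: every subset of $\Z_+^n$ has finitely many minimal elements, and each of its points dominates one of them. Finally, (\ref{eq_gen}) has the following consequence.

\medskip
{\bf Splitting property:} Let $x=v+y$ with $y\geq0$ and $a\in A(v)$. The transitions of $x$ under $a$ consist of the transitions of $v$ under $a$, at the same rates and with $y$ unchanged, together with the transfers of the customers in $y$.
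\medskip

{\bf Proof of Theorem~\ref{thm_alt}:} Under (I), the process $e^{\theta t+\eta V(x(t))}$ stopped at $\tau_o$ is a nonnegative supermartingale. Since $V(x)-|x|$ is bounded, under $f$ we have
\begin{equation}\label{eq_hit}
E_xe^{\theta\tau_o}\leq e^{\eta V(x)},\qquad\|\tau_o\|\leq C(1+|x|).
\end{equation}
So the network is $o$-stabilizable.

Under (II), choose $x$ with $\Phi(x)>0$, and suppose that some policy has $E_x\tau_o<\infty$. The local submartingale $\Phi(x(t\wedge\tau_o))$ is bounded by $1+|x|+bR(\tau_o)$, which is integrable by Lemma~\ref{lem_count}. Hence $\Phi(x)\leq\Phi(o)=0$, a contradiction. So the network is not $o$-stabilizable.

It remains to show that (I) or (II) holds. Let $U$ be the finite set consisting of the minimal elements of $S$ and the minimal elements of $\{x\in S:x\geq o,\ x\neq o\}$. Put $G(o)=0$ and $G(x)=1+|x|$ for $x\neq o$. For $N>|o|$, let $F_N=\{x\in S:|x|\leq N,\ x\neq o\}$. There is a function $\phi_N$ with $0\leq\phi_N\leq G$, equal to $G$ outside $F_N$, such that
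\begin{equation}\label{eq_stop}
\min\Big\{G(x)-\phi_N(x),\ \frac1N+\min_{a\in A(x)}Q_a\phi_N(x)\Big\}=0,\qquad x\in F_N.
\end{equation}
This is the equation of a finite control problem with running cost $1/N$ and stopping cost $G$. To solve it, let $\bar q$ exceed all total transition rates on $F_N$. The map
\[
\phi\mapsto\min\{G,\ \phi+\bar q^{-1}(N^{-1}+\min_aQ_a\phi)\},
\]
acting on the values on $F_N$, is continuous, monotone and preserves $0\leq\phi\leq G$. Its iterates from $G$ decrease to a fixed point, which solves (\ref{eq_stop}).

\emph{Case 1: for every $N>|o|$, some $u\in U$ has $\phi_N(u)\geq1$.} Along a subsequence the state $u$ is fixed and $\phi_N$ converges pointwise to a function $\Phi$. Then $0\leq\Phi\leq G$ and $\Phi(u)\geq1$. The sums in (\ref{eq_gen}) are finite, so (\ref{eq_stop}) gives $Q_a\Phi(x)\geq0$ for $x\neq o$. The same inequality holds at $o$ because $\Phi$ is minimal there. Thus (II) holds.

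\emph{Case 2: for some $N$, the function $\phi=\phi_N$ is less than $1$ on $U$.} Define
\begin{equation}\label{eq_V}
V(x)=|x|+\min\{\phi(v)-|v|:\ v\in S,\ v\leq x\}\geq0.
\end{equation}
Let $v(x)$ be a minimizer, with ties broken by a fixed ordering of $S$.

Since $x$ dominates an element of $U$, the minimum is less than $1$. Every $v$ with $|v|>N$ has $\phi(v)-|v|=1$, so $|v(x)|\leq N$. Therefore $v(x)$ and $V(x)-|x|$ depend only on $x\wedge N$.

Next, $v(x)\neq o$ when $x\neq o$. Indeed, if $x\geq o$ and $x\neq o$, there is $u\in U$ with $u\leq x$ and $|u|\geq|o|+1$. For this state, $\phi(u)-|u|<-|o|=\phi(o)-|o|$.

Thus for $x\neq o$ the state $v=v(x)$ lies in $F_N$ and satisfies $\phi(v)<G(v)$. By (\ref{eq_stop}), some action $a(v)\in A(v)$ has $Q_{a(v)}\phi(v)=-1/N$. Put $f(x)=a(v(x))$, and choose $f(o)\in A(o)$ arbitrarily. This policy depends only on $x\wedge N$, since $x\wedge N=o$ implies $x=o$.

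Now write $x=v+y$ and use the splitting property. If a customer in $y$ transfers, then $v$ remains a candidate in (\ref{eq_V}) and $|x|$ does not increase, so $V$ does not increase. If $v$ jumps to $v'$, then $V(v'+y)-V(x)\leq\phi(v')-\phi(v)$. Hence
\begin{equation}\label{eq_fin}
e^{-\eta V(x)}Q_fe^{\eta V}(x)\leq\sum_{v'\neq v}q(v'|v,a(v))\big(e^{\eta(\phi(v')-\phi(v))}-1\big)=-\frac\eta N+O(\eta^2).
\end{equation}
The error is uniform because $v$ ranges over a finite set. For small $\eta$, each of these finitely many sums is strictly below $-\theta$, where $\theta=\eta/(2N)$. This proves (I).

The inequality in (\ref{eq_fin}) holds for any values of the nonzero rates, with $\phi$, $V$ and $f$ kept fixed. The sums are continuous in the rates, which proves the last assertion. \hfill$\square$

\section{Proof of Theorem~\ref{thm_ex}}\label{sec_exist}

By Lemma~\ref{lem_count} and (\ref{eq_hit}), for small $\epsilon>0$,
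\[
c_{x,o}(f)\leq C_\epsilon e^{\epsilon|x|}E_x^f\big[\tau_oe^{\epsilon bR(\tau_o)}\big]<\infty.
\]
The rest is the vanishing discount argument of \cite{sen99,gh09,cx15}, with the lower bound in case (b) taken from \cite{cs92}. We give the details for our class of policies.

Let $W=e^{\eta V}$. Then $Q_fW\leq-\theta W+C$ on all of $S$, and $c\leq CW$. Dynkin's formula gives
\begin{equation}\label{eq_A1}
\alpha J_\alpha(x,f)\leq C(1+\alpha W(x)).
\end{equation}
Let $J^n$ be the optimal $\alpha$-discounted cost of the finite CTMDP that is stopped when $|x(t)|$ exceeds $n$. By Dynkin's formula, $J^n\leq J_\alpha(\cdot,\pi)$ for every policy $\pi$. The functions $J^n$ increase to a finite limit $J$, which satisfies $\alpha J=\min_a\{c+Q_aJ\}$. A minimizing stationary policy $f_\alpha$ has discounted cost at most $J$, because $J\geq0$. Thus $J=J_\alpha^*$ and $f_\alpha$ is discount optimal.

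Let $\alpha\leq1$ and $h_\alpha=J_\alpha^*-J_\alpha^*(o)$. By (\ref{eq_A1}), $\alpha J_\alpha^*(o)\leq B$ for a constant $B$. Following $f$ until $\tau_o$ and then $f_\alpha$ gives $h_\alpha(x)\leq c_{x,o}(f)$. In case (a), we also have $h_\alpha\geq0$.

In case (b), the set $K=\{o\}\cup\{x:\min_ac(x,a)<B\}$ is finite. Let $m_\alpha=\min_KJ_\alpha^*$, so that $m_\alpha\leq B/\alpha$. For every $x$,
\[
J_\alpha^*(x)\geq E_x^{f_\alpha}\big[(1-e^{-\alpha\tau_K})B/\alpha+e^{-\alpha\tau_K}m_\alpha\big]\geq m_\alpha.
\]
For $y\in K$, let $f^y$ be the policy given by Theorem~\ref{thm_alt} with target $y$. Then $J_\alpha^*(o)-J_\alpha^*(y)\leq c_{o,y}(f^y)<\infty$. Hence $h_\alpha\geq-\max_{y\in K}c_{o,y}(f^y)$.

In both cases we can choose $\alpha_n\to0$ such that $\alpha_nJ_{\alpha_n}^*(o)\to g^*$ and $h_{\alpha_n}\to h^*$ pointwise. All sums and action sets are finite, so the discounted equation converges to (\ref{eq_acoe}).

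For a stationary policy attaining the minimum, Dynkin's formula gives
\[
E_x\int_0^Tc\,dt\leq g^*T+h^*(x)-\inf h^*.
\]
For any policy $\pi$, the Abelian inequality gives $J_c(x,\pi)\geq\limsup_n\alpha_nJ_{\alpha_n}(x,\pi)\geq g^*$. This completes the proof. \hfill$\square$

\section{Exponential Tails under Optimal Policies}\label{sec_tail}

We now assume the hypotheses of Theorem~\ref{thm_tail}, so Theorem~\ref{thm_ex}(b) applies. Fix a deterministic stationary conserving policy $f^*$. Add a constant to $h^*$ to obtain a function $h\geq1$. The main task is to bound the increments of $h$ in both directions. This is delicate because an extra customer may be useful as an input to a service.

By (\ref{eq_growth}) and Lemma~\ref{lem_count}, every policy and every stopping time $\sigma$ with $\|\sigma\|<\infty$ satisfy
\begin{equation}\label{eq_run}
E_x\int_0^\sigma(c+g^*)\,dt\leq C(1+\|\sigma\|)(1+|x|+\|\sigma\|)^p.
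\end{equation}
With (\ref{eq_hit}) and $h^*(x)\leq c_{x,o}(f)$, this gives
\begin{equation}\label{eq_hup}
1\leq h(x)\leq C(1+|x|)^{p+1}.
\end{equation}
Dynkin's formula and dominated convergence now show that, whenever $\|\sigma\|<\infty$,
\begin{equation}\label{eq_dp}
h(x)\leq E_x\Big[\int_0^\sigma(c-g^*)\,dt+h(x(\sigma))\Big],\quad\text{with equality for conserving policies.}
\end{equation}

The rates $\gamma_{ij}$ define a \emph{single-customer chain} on $\{0,\dots,d\}$, with $0$ absorbing. We call its closed communicating sets other than $\{0\}$ \emph{groups}. In particular, a class without transfers is a group. Customer classes that belong to no group are \emph{transient}.

Let $\bar x$ be the vector of group totals of $x$, and let $k(x)$ be the number of customers in transient classes. Thus $|x|=|\bar x|+k(x)$. Inspecting each kind of jump gives the pathwise bounds
\begin{equation}\label{eq_path}
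k(x(t))+|\bar x(t)-\bar x(0)|\leq k(x(0))+bR(t),\qquad|\bar x(t)|\geq|\bar x(0)|-bR(t).
\end{equation}
Put $\Delta(x,x')=k(x)+k(x')+|\bar x-\bar x'|$. Note that $\big||x|-|x'|\big|\leq\Delta(x,x')$.

\begin{lemma}\label{lem_trans}
There are $k_0$ and $\epsilon>0$ such that, under any policy, the entrance time $\rho$ of $S_0=\{x\in S:k(x)\leq k_0\}$ satisfies $E_xe^{\epsilon\rho}\leq e^{Ck(x)}$. Hence $\|\rho\|\leq C(1+k(x))$.
\end{lemma}

\begin{proof}
Let $\ell_i$ be the mean time that the single-customer chain, started at $i$, spends in transient classes. Let $\ell(x)=\sum_i\ell_ix_i$. Then $Q_a\ell(x)\leq C-k(x)$. The jumps of $\ell$ are bounded and have total rate at most $C(1+k(x))$. For small $\epsilon$, therefore,
\[
Q_ae^{\epsilon\ell}(x)\leq\big[\epsilon(C-k(x))+C\epsilon^2(1+k(x))\big]e^{\epsilon\ell(x)}.
\]
The right side is at most $-\epsilon e^{\epsilon\ell(x)}$ once $k(x)$ exceeds a suitable $k_0$. Optional stopping gives the result.
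\end{proof}

The state space need not be all of $\Z_+^d$, since there may be conservation laws or parity constraints. The next lemma supplies what we need about its shape. Its first part uses a standard argument on commutative monoids; compare \cite{es69}.

\begin{lemma}\label{lem_geom}
(i) There is a constant $D$ such that any $x,x'\in S_0$ are joined by states $x=x^0,\dots,x^n=x'$ of $S_0$, with $n=1+|\bar x-\bar x'|$ and $|\bar x^{j+1}-\bar x^j|\leq D$.

(ii) For each integer $M\geq1$ there is a finite set $U_M\subset S$ with the following property. If $x,x'\in S$ and $\Delta(x,x')\leq M$, then $x=u+y$ and $x'=u'+y'$, where
\[
u,u'\in U_M,\quad y,y'\geq0,\quad k(y)=k(y')=0,\quad\bar y=\bar y',\quad u\wedge M=x\wedge M.
\]
\end{lemma}

\begin{proof}
(i) Let $P$ be the set of $y\in\Z_+^d$ such that $k(y)=0$ and $u+y\in S$ for some $u\in S$. By stabilizability, any $v\in S$ can be reached from $u$ by a finite sequence of transitions. The same sequence leads from $u+y$ to $v+y$. Hence $S+P\subset S$, and $P$ is closed under addition.

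If $y,y'\in P$ and $y\leq y'$, then $y'-y\in P$, because $(u+y)+(y'-y)\in S$. So $P$ is generated by its finitely many minimal nonzero elements $y^1,\dots,y^s$. Applying Dickson's lemma for each of the finitely many values of the transient coordinates, we get $S_0=U_0+P$ for a finite set $U_0\subset S_0$.

Write $x=u+\sum_ln_ly^l$ and $x'=u'+\sum_ln_l'y^l$ with $u,u'\in U_0$. For $0<j<n$ and $t=j/n$, put
\[
x^j=u+\sum_l\lfloor(1-t)n_l+tn_l'\rfloor y^l\in S_0.
\]
This point is within a constant distance of $(1-t)x+tx'$, which proves (i).

(ii) Classify the pairs $(x,x')$ with $\Delta(x,x')\leq M$ by their transient coordinates, by $\bar x-\bar x'$, and by $x\wedge M$. There are finitely many types, and each has finitely many minimal pairs in $\Z_+^{2d}$. Choose a minimal pair $(u,u')\leq(x,x')$ of the same type.
\end{proof}

In the next two lemmas we realize transfers by giving each customer an independent path of the single-customer chain. A customer's clock stops while the customer is engaged. An event removes the engaged customers and inserts $r_a+z$ new ones.

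\begin{lemma}\label{lem_spread}
Consider a population evolving in this way, to which further customers may be added at any time. There is $\epsilon_0>0$ with the following property. If a group holds $n\geq1$ customers at time $s$, then with conditional probability at least $1-C/n$, each of its classes holds at least $\epsilon_0n$ customers throughout $[s+1,s+2]$. If the evolution is stopped, this holds up to and including the stopping time.
\end{lemma}

\begin{proof}
Fix a class $i$ of the group, and restart the $n$ clocks at time $s$. Each path stays in $i$ throughout $[1/2,2]$ with probability at least $3\epsilon_0$, for a constant $\epsilon_0>0$. By Chebyshev's inequality, at least $2\epsilon_0n$ paths do so, except with probability $C/n$.

During $[s,s+2]$, at most $4b$ customers are engaged for a total time exceeding $1/2$, and at most $b(R(s+2)-R(s))$ customers are removed. By Markov's inequality, the sum of these two numbers is at most $\epsilon_0n$, except with probability $C/n$. Every other customer with such a path is in class $i$ throughout $[s+1,s+2]$.
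\end{proof}

\begin{lemma}\label{lem_couple}
Let $m\geq b$. Let $x=u+y$ and $x'=u+y'$ be states with $u,y,y'\geq0$, $k(y)=k(y')=0$ and $\bar y=\bar y'$. Suppose that $u_i\geq m$ for every class $i$ of every group in which $y$ has a customer.

Then the process $x(t)$ under $f^*$ can be coupled with a controlled process $x'(t)$ from $x'$, up to a stopping time $\zeta$ with $\|\zeta\|<\infty$. The two processes have the same actions, transient coordinates and group totals, and
\begin{gather}
E\int_0^\zeta|c(x'(t),a(t))-c(x(t),a(t))|\,dt\leq C(1+|x|)^p,\label{eq_c1}\\
E\big[(1+R(\zeta))^{3p+4};\ x(\zeta)\neq x'(\zeta)\big]\leq\beta_m.\label{eq_c2}
\end{gather}
Here $C$ does not depend on $m$, the number $\beta_m$ does not depend on the states, and $\beta_m\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Pair the customers of $y$ and $y'$ within groups. The two systems share a common population $w(t)$, with $w(0)=u$, which evolves under the action $a(t)=f^*(x(t))$. All paired customers move independently. When the two members of a pair meet, they become one customer of $w$.

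Let $\zeta$ be the first time at which either no pair remains, or some group with a remaining pair has a class $i$ with $w_i<b$. Call the second outcome \emph{failure}. Before $\zeta$, every class has $w_i=x_i$ or $w_i\geq b$, so $r_{a(t)}\leq w(t)$. By the splitting property, both systems are then controlled processes as claimed. They agree at $\zeta$ unless failure occurs.

A given pair has not met by time $t$ with probability at most $Ce^{-\kappa t}$, for some $\kappa>0$. Hence $\|\zeta\|<\infty$, and the number $Y(t)$ of pairs that have not met satisfies $EY(t)^2\leq C|x|^2e^{-\kappa t}$. By (\ref{eq_clip}), the integrand in (\ref{eq_c1}) is at most $2c_2Y(t)(1+|x|+bR(t))^{p-1}$. The Cauchy--Schwarz inequality and integration over $t$ give (\ref{eq_c1}).

Next we claim that, with $C$ independent of $m$,
\begin{equation}\label{eq_late}
P(\text{failure},\ j+1<\zeta\leq j+2)\leq Ce^{-\kappa j/4},\qquad j=0,1,\dots.
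\end{equation}
It suffices to treat failure in one group, which starts with $n$ pairs, and to treat large $j$. If $n\leq e^{\kappa j/2}$, then one of its pairs remains at time $j$ with probability at most $Ce^{-\kappa j/2}$.

Suppose instead that $n>e^{\kappa j/2}$. By Markov's inequality, except with probability $Ce^{-\kappa j}+Cj/n$, at least $n/2$ pairs have met by time $j$ and $bR(j\wedge\zeta)\leq n/4$. On $\{\zeta>j\}$, the population $w(j)$ then has at least $n/4$ customers in the group. By Lemma~\ref{lem_spread}, failure in this group during $[j+1,j+2]$ has conditional probability at most $C/n$. This proves (\ref{eq_late}).

Finally, fix $T$, and consider a class of a group that has pairs. Each of its $m$ or more initial common customers has a path that is constant on $[0,T]$ with probability at least $e^{-CT}$. At most $bR(T\wedge\zeta)$ of these customers are removed. Hence $P(\text{failure},\ \zeta\leq T)\to0$ as $m\to\infty$, uniformly in the states.

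By the Cauchy--Schwarz inequality, the left side of (\ref{eq_c2}) is at most
\[
C\sum_{j\geq0}(1+j)^{3p+4}P(\text{failure},\ j<\zeta\leq j+1)^{1/2}.
\]
Each term tends to zero uniformly in the states, and (\ref{eq_late}) gives a summable bound.
\end{proof}

\begin{proposition}\label{pro_lip}
If $x,x'\in S_0$ and $|\bar x-\bar x'|\leq D$, then $|h(x')-h(x)|\leq C(1+|x|)^p$.
\end{proposition}

\begin{proof}
For $0<\delta\leq1$, put $\omega(x)=(1+|x|)^p+\delta(1+|x|)^{p+1}$ and
\[
L=\sup\Big\{\frac{h(x')-h(x)}{\omega(x)}:\ x,x'\in S_0,\ |\bar x-\bar x'|\leq D\Big\}.
\]
By (\ref{eq_hup}), $0\leq L<\infty$. We shall bound $L$ by a constant, and no constant below depends on $\delta$. We repeatedly use the fact that $|x'|\leq|x|+n$, with $n\geq0$, implies $\omega(x')\leq(1+n)^{p+1}\omega(x)$.

\emph{Step 1: a bound for arbitrary states.} For all $x,x'\in S$,
\begin{equation}\label{eq_rough}
h(x')-h(x)\leq C(1+L)(1+\Delta(x,x'))^{2p+3}\omega(x).
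\end{equation}
Write $\Delta=\Delta(x,x')$. For $x,x'\in S_0$, summing along the chain of Lemma~\ref{lem_geom}(i) gives the bound $CL(1+\Delta)^{p+2}\omega(x)$.

In general, run $f^*$ independently from $x$ and $x'$ until the entrance times $\rho,\rho'$ of $S_0$, and use equality in (\ref{eq_dp}). By Lemmas~\ref{lem_count} and~\ref{lem_trans}, these times and their event counts $R,R'$ have norms at most $C(1+\Delta)$. By (\ref{eq_run}), the integrals contribute at most $C(1+\Delta)^{p+1}\omega(x)$. At the terminal states,
\[
\Delta(x(\rho),x'(\rho'))\leq\Delta+bR+bR',\qquad\omega(x(\rho))\leq(1+bR)^{p+1}\omega(x).
\]
Applying the bound on $S_0$ and taking expectations proves (\ref{eq_rough}).

\emph{Step 2: a better bound for well-spread states.} Let $M\geq m\geq b$. Call $x$ \emph{well spread} if every group with at least $M$ customers has at least $m$ in each class. We claim that if $x$ is well spread and $\Delta(x,x')\leq M$, then
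\begin{equation}\label{eq_good}
h(x')-h(x)\leq C_M\omega(x)+C\beta_m(1+L)(1+k(x))^{2p+3}\omega(x),
\end{equation}
where $C$ does not depend on $m$ or $M$.

Write $x=u+y$ and $x'=u'+y'$ as in Lemma~\ref{lem_geom}(ii). Starting from $x'$, leave the customers of $y'$ unattended. Steer the rest of the system from $u'$ to $u$, using the policy of Theorem~\ref{thm_alt} with target $u$. Since $U_M$ is finite, the time this takes has norm at most $C_M$. The final state is $u+y''$, where $k(y'')=0$ and $\bar y''=\bar y$. By (\ref{eq_run}) and (\ref{eq_dp}),
\[
h(x')\leq C_M\omega(x)+Eh(u+y'').
\]

If $y_i>0$, then $x_i\geq M$, because $u\wedge M=x\wedge M$. Every class $j$ of the same group then has $x_j\geq m$, and hence $u_j\geq m$. So Lemma~\ref{lem_couple} applies to $x$ and each value of $u+y''$. Use (\ref{eq_dp}) with equality for the first system and with inequality for the second. By (\ref{eq_c1}),
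\[
h(u+y'')-h(x)\leq C\omega(x)+E\big[h(x'(\zeta))-h(x(\zeta));\ x(\zeta)\neq x'(\zeta)\big].
\]
Here $\Delta(x(\zeta),x'(\zeta))=2k(x(\zeta))\leq2k(x)+2bR(\zeta)$. Now (\ref{eq_rough}) and (\ref{eq_c2}) give (\ref{eq_good}).

\emph{Step 3: closing the estimate.} Let $x,x'$ be as in the definition of $L$, and run $f^*$ from $x$ for one unit of time. By (\ref{eq_dp}) and (\ref{eq_path}),
\[
h(x')-h(x)\leq g^*+E[h(x')-h(x(1))],\qquad\Delta(x(1),x')\leq2k_0+D+bR(1).
\]

Take $M\geq2m/\epsilon_0$. Except with probability $C/M$, we have $2k_0+D+bR(1)\leq M/2$. On this event, every group with at least $M$ customers at time $1$ had at least $M/2$ at time $0$. By Lemma~\ref{lem_spread}, except with probability $C/M$, the state $x(1)$ is therefore well spread and $\Delta(x(1),x')\leq M$.

Apply (\ref{eq_good}) to the pair $x(1),x'$ when these two conditions hold. Otherwise apply (\ref{eq_rough}) and the Cauchy--Schwarz inequality. All moments of $R(1)$ are bounded, so we obtain
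\[
L\leq C_M+C(\beta_m+M^{-1/2})(1+L).
\]
Choose $m$, and then $M$, so that $C(\beta_m+M^{-1/2})\leq1/2$. Since $L$ is finite, $L\leq2C_M+1$. Let $\delta\to0$, and exchange $x$ and $x'$ for the reverse inequality.
\end{proof}

{\bf Proof of Theorem~\ref{thm_tail}:} For $x\in S_0$, apply (\ref{eq_dp}) under $f^*$ at the time $T=|\bar x|/(4b\Lambda)$. By (\ref{eq_path}) and Markov's inequality, $|x(t)|\geq|\bar x|/2$ throughout $[0,T]$ with probability at least $1/2$. With (\ref{eq_growth}) and $h\geq1$, this gives $h(x)\geq C^{-1}(1+|x|)^{p+1}$ on $S_0$.

Put $H=h^{1/(p+1)}$. By (\ref{eq_hup}), Proposition~\ref{pro_lip}, the mean value theorem and Lemma~\ref{lem_geom}(i),
\begin{equation}\label{eq_H}
C^{-1}(1+|x|)\leq H(x)\leq C(1+|x|),\qquad|H(x')-H(x)|\leq C(1+|\bar x-\bar x'|)
\end{equation}
for all $x,x'\in S_0$. We can now use the exponential drift method of Hajek~\cite{haj82}.

(i) Fix a conserving policy. For a start at $x\in S_0$, let $\sigma$ be the first time $t\geq1$ with $x(t)\in S_0$. Lemmas~\ref{lem_count} and~\ref{lem_trans}, with (\ref{eq_path}) and (\ref{eq_H}), show that $\sigma$, $R(\sigma)$ and $H(x(\sigma))-H(x)$ have norms at most $C$.

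By (\ref{eq_growth}) and (\ref{eq_path}), the expected cost on $[0,1]$ is at least $C^{-1}|x|^p-C$. Hence (\ref{eq_dp}) gives $E_xh(x(\sigma))\leq h(x)-C^{-1}|x|^p+C$. By concavity, there are $\beta>0$ and a finite set $K\subset S_0$ such that
\[
E_xH(x(\sigma))-H(x)\leq\frac{E_xh(x(\sigma))-h(x)}{(p+1)H(x)^p}\leq-\beta,\qquad x\in S_0\setminus K.
\]
Choose $\beta'>0$ so that $Y=H(x(\sigma))-H(x)+\beta'\sigma$ has mean at most $-\beta/2$ for these $x$. Since $\|Y\|\leq C$, Taylor's formula gives $Ee^{\eta Y}\leq1-\eta\beta/4$ for all small $\eta>0$.

Now start at any $x\in S$. Let $\sigma_0=\rho$, and let $\sigma_{n+1}$ be the first time $t\geq\sigma_n+1$ with $x(t)\in S_0$. Take $0<\theta\leq\eta\beta'$ and put $Z_n=\exp\{\eta H(x(\sigma_n))+\theta\sigma_n\}$. The preceding estimates are uniform over conserving policies, so
\begin{equation}\label{eq_Z}
E[Z_{n+1}\mid\mathcal F_{\sigma_n}]\leq(1-\eta\beta/4)Z_n+Ce^{\theta\sigma_n}1\{x(\sigma_n)\in K\}.
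\end{equation}
For small $\eta$, Lemmas~\ref{lem_count} and~\ref{lem_trans} give $EZ_0\leq e^{C(1+|x|)}$. The sequence $Z_n$, stopped when $x(\sigma_n)$ first lies in $K$, is a supermartingale. This proves the bound on $\tau_K$.

Multiply (\ref{eq_Z}) by $1\{\sigma_n\leq t\}$, take expectations, and sum over $n$. The times $\sigma_n$ are at least one unit apart, so
\[
\sum_nE[Z_n;\ \sigma_n\leq t]\leq C(EZ_0+e^{\theta t}).
\]
Decrease $\theta$ so that $\theta|y|\leq\eta H(y)$ on $S_0$. On $\{\sigma_n\leq t<\sigma_{n+1}\}$ we then have
\[
e^{\theta t+\theta|x(t)|}\leq Z_n\exp\{\theta(\sigma_{n+1}-\sigma_n)+\theta b(R(\sigma_{n+1})-R(\sigma_n))\}.
\]
For small $\theta$, the last factor has conditional mean at most $C$ given $\mathcal F_{\sigma_n}$. The event $\{t<\sigma_0\}$ contributes at most $e^{C(1+|x|)}$, again by Lemmas~\ref{lem_count} and~\ref{lem_trans}. Summing over $n$ and dividing by $e^{\theta t}$ proves (i).

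(ii) Let $\pi$ be an optimal stationary policy with invariant distribution $\mu$. Write $c_\pi$ and $Q_\pi$ for its cost rate and generator. Invariance and Fatou's lemma, applied to the bounded functions $c_\pi\wedge n$, give $\mu(c_\pi)\leq g^*$. In particular, $\mu$ has a finite $p$th moment.

For $|y|\leq n$, the balance equations give $\sum_{|x|\leq n}\mu(x)q(y|x,\pi)\leq0$. Since $h\geq0$ and only events can increase $|x|$, it follows that
\[
\sum_{|x|\leq n}\mu(x)Q_\pi h(x)\leq\sum_{|x|\leq n<|y|}\mu(x)q(y|x,\pi)h(y)\leq Cn^{p+1}\mu(n-b<|x|\leq n).
\]
The right side tends to zero along a subsequence, because $\sum_nn^p\mu(n-b<|x|\leq n)<\infty$.

Thus the nonnegative function $c_\pi+Q_\pi h-g^*$ has $\mu$-integral at most zero. So $\pi$ is conserving on the support of $\mu$, which is a closed set. By (i), invariance, and letting $t\to\infty$, we get $\sum_x\mu(x)(e^{\theta|x|}\wedge n)\leq C$ for every $n$. This proves (ii). \hfill$\square$

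\section{Two Queueing Examples}\label{sec_ex}

{\bf Example 1.} Consider the queue with upgrades from \cite{cx15}; see also \cite{cx16}. One server attends two classes, with arrival rates $\lambda_1,\lambda_2$ and service rates $\mu_1,\mu_2$. Each class 1 customer becomes class 2 at rate $\lambda_T$. All five rates are positive, and the cost rate is linear in $x$ with positive coefficients.

This is a network on $S=\Z_+^2$ with actions $0$ (idle), $1$ and $2$. Its data are $r_a=e_a$, $\nu_a(e_i)=\lambda_i$, $\nu_i(-e_i)=\mu_i$, and $\gamma_{12}=\nu_1(e_2-e_1)=\lambda_T$. Put $\lambda=\lambda_1+\lambda_2$. An optimal stationary policy was obtained in \cite{cx15} when $\lambda<\min(\mu_1,\mu_2)$. To state the exact condition, define
\[
\xi=\Big(\sum_{n\geq0}\prod_{j=1}^n\frac{\lambda_1}{\mu_1+j\lambda_T}\Big)^{-1},\qquad\mu^*=\mu_2+(1-\xi)(\mu_1-\mu_2)^+.
\]

\begin{proposition}
If $\lambda<\mu^*$, then the queue is stabilizable, the ACOE holds, a non-idling optimal stationary policy exists, and the conclusions of Theorem~\ref{thm_tail} hold. If $\lambda\geq\mu^*$, then the queue is not stabilizable and every policy has infinite average cost.
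\end{proposition}

\begin{proof}
Consider the birth-death chain with birth rate $\lambda_1$ and death rates $\mu_1+n\lambda_T$. Its stationary probability of $0$ is $\xi$. Its mean passage time from $n$ to $n-1$ is
\[
t_n=\sum_{l\geq0}\lambda_1^l\prod_{j=n}^{n+l}(\mu_1+j\lambda_T)^{-1}.
\]
These numbers decrease in $n$, and they satisfy
\[
(\mu_1+n\lambda_T)t_n-\lambda_1t_{n+1}=1,\qquad\xi\lambda_1t_1=1-\xi.
\]
Flow balance gives $\mu_1(1-\xi)\leq\lambda_1$, so $\xi t_n\leq1/\mu_1$. Put
\[
\Phi(x)=|x|-\xi(\mu_1-\mu_2)^+\sum_{n=1}^{x_1}t_n.
\]
Then $0<\Phi(x)\leq|x|$ for $x\neq0$.

Suppose that $\mu_1>\mu_2$. Serving class 1 lowers $\Phi$ at rate $\mu_1[1-\xi(\mu_1-\mu_2)t_{x_1}]\geq\mu_2$, and serving class 2 lowers it at rate $\mu_2$. So priority to class 1 minimizes $Q_a\Phi$. The identities for $t_n$ give
\begin{align*}
Q_1\Phi(x)&=\lambda-\mu_1+\xi(\mu_1-\mu_2)=\lambda-\mu^*,&&x_1\geq1,\\
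Q_2\Phi(x)&=\lambda-\mu_2-(1-\xi)(\mu_1-\mu_2)=\lambda-\mu^*,&&x_1=0,\ x_2\geq1.
\end{align*}
If $\lambda<\mu^*$, this priority policy is ergodic by Foster's criterion.

Suppose that $\mu_1\leq\mu_2$. Then $\Phi(x)=|x|$, and again $Q_a\Phi\geq\lambda-\mu^*$. Under the policy that serves only class 2, the drift of $|x|+\epsilon x_1$ is
\[
\lambda+\epsilon\lambda_1-\epsilon\lambda_Tx_1-\mu_21\{x_2>0\}.
\]
If $\lambda<\mu^*=\mu_2$ and $\epsilon$ is small, Foster's criterion again gives ergodicity.

Theorems~\ref{thm_ex} and~\ref{thm_tail} therefore apply whenever $\lambda<\mu^*$. As in \cite{cx15}, a system with one customer fewer can simulate the missing customer, idling when that customer would be served. Thus $J_\alpha^*$ is increasing, and so is the limit $h^*$ constructed in Section~\ref{sec_exist}. Hence a non-idling action attains the minimum in (\ref{eq_acoe}) at every $x\neq0$.

If $\lambda\geq\mu^*$, then $\Phi$ satisfies (II) with $o=0$, so the queue is not stabilizable. Suppose that some policy had $\limsup_TT^{-1}\int_0^TE|x(t)|\,dt<B<\infty$. Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min(s,2B+1)$. A class 2 arrival raises $\Phi$ by one, so convexity gives
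\[
Q_a(\psi\circ\Phi)\geq\tfrac12\lambda_21\{\Phi\leq2B\}.
\]
By Dynkin's formula and Markov's inequality, $E\psi(\Phi(x(T)))\geq\lambda_2T/4$ for large $T$. Since $\psi(\Phi(x))\leq(2B+1)|x|$, the mean $E|x(T)|$ grows linearly. This contradicts the choice of $B$.
\end{proof}

{\bf Example 2.} Our proofs use the fact that transfers never increase the number of customers. It is not enough for this to hold on average. Take a single-server queue with arrival rate $\lambda$ and service rate $\mu$. Let each customer also leave at rate $1$ and split into two customers at rate $1$. Under constant service, the stationary weights are
\[
\prod_{j=1}^n\frac{\lambda+j-1}{\mu+j}\asymp n^{-1-(\mu-\lambda)}.
\]
For $0<\mu-\lambda\leq1$, the queue is ergodic with infinite mean. By monotone coupling, no policy gives a stochastically smaller queue. Thus the system is stabilizable, yet every policy has infinite average cost for $c(x)=x$.

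\end{document}
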